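\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\IVR}{\mathrm{IVR}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Center, Shell or Corners: Where the Integrated Variance Reduction
Samples in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The integrated variance reduction (IVR) is a standard remedy for the tendency
of Bayesian optimization to sample the boundary of its domain. This paper
determines where IVR samples in high dimension. We consider the cube
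$[-1,1]^d$, a Gaussian kernel with a lengthscale $\ell$ of order $\sqrt d$ and
noise of variance $\tau^2>0$. After about $\sqrt d$ evaluations spent at the
center, the sequential IVR design undergoes a sharp transition. Let
$\rho_1\in(0,1)$ solve $(1+\tau^2)(1-\rho_1)e^{\rho_1}=1$, and let the budget
satisfy $\sqrt d\ll n\ll d$. If $\ell^2\ge d/\rho_1$, almost all points go to
the corners. Otherwise, almost all points lie near the sphere of radius
$\ell\sqrt{\rho_1}$ around the center. This holds for every noise level and
every initial design of size $o(n)$. When the noise is small enough, budgets
$d^{j-1/2}\ll n\ll d^j$ lead to larger spheres, whose radii we also determine.
The proof rests on a sharp trace inequality that limits what any design can
learn about each polynomial degree of the process. Bounds on both effects are
also proved for every linear budget when IVR steps alternate with arbitrary
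evaluations.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper studies the sequential sampling rule
\begin{equation}\label{eq:rule}
x_{i+1}\in\operatorname*{argmax}_{x\in\Omega}\ \IVR_i(x),
\qquad \Omega=[-1,1]^d .
\end{equation}
An unknown function $f$ is modeled as a Gaussian process (GP) and has been
observed with noise at $x_1,\dots,x_i$. The integrated variance reduction
$\IVR_i(x)$ is the amount by which one more observation at $x$ would lower the
average of the posterior variance over $\Omega$. We want to locate the points
$x_i$ when $d$ is large and the budget is polynomial in $d$.

The criterion goes back to Sacks \textit{et~al.}~\cite{sacks} in computer
experiments and to Cohn \textit{et~al.}~\cite{cohn} in active learning. In
Bayesian optimization (BO), it serves as an answer to the boundary
issue~\cite{siivola,oh}, which is the attraction of variance-driven criteria
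to the faces and corners of $\Omega$. Diouane \textit{et~al.}~\cite{strego}
adopted IVR for this reason in the global phase of STREGO, a trust-region
method for noisy problems in high dimension. Their surrogate has a Gaussian
kernel with lengthscales of order $\sqrt d$, following Hvarfner
\textit{et~al.}~\cite{hvarfner}. Their experiments support the choice of IVR.
Their convergence theory holds for arbitrary global candidates, so it does not
describe what IVR does.

The available theory of sequential variance reduction concerns a fixed
dimension. Bect \textit{et~al.}~\cite{bect} proved consistency for a broad
class of uncertainty reduction strategies, and Zhu and Li~\cite{zhu} analyzed
the accuracy of an approximate version of~\eqref{eq:rule}. The location of the
points has been studied mostly by experiment. Gramacy and
Haaland~\cite{gramacy} observed rings of points when the variance is reduced at
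a single location. B{\aa}nkestad \textit{et~al.}~\cite{bankestad} found, for a
Mat\'ern kernel in dimension at most six, that the variance selects corners
whereas IVR selects axis-aligned interior shells.

Two other lines of work are close to our analysis. Ghorbani
\textit{et~al.}~\cite{ghorbani} showed that kernel regression on independent
random points in high dimension learns one polynomial degree at a time, with
the higher degrees acting as noise. We borrow this picture. Their arguments do
not apply here, because an optimized design can arrange its points so that the
higher degrees cancel. In local BO, M\"uller \textit{et~al.}~\cite{muller}
choose evaluations that reduce the posterior variance of the gradient at one
point. Wu \textit{et~al.}~\cite{wu} bounded the resulting error from above by
means of finite-difference designs. The Lambert-function expression for our
constant $\rho_1$ already appears in their bound.

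To our knowledge, the basic question has remained unanswered. In high
dimension, does IVR stay away from the boundary, and if it does, where does it
go?

We answer it in three steps. First, we bound the variance that any design can
remove from a given polynomial degree of the process
(Theorem~\ref{th:trace} and Corollary~\ref{cor:total}). The bound is sharp,
and only designs that concentrate on one sphere can approach it. Second, we
show that the rule~\eqref{eq:rule} attains this bound asymptotically. This
locates its points, as summarized in Table~\ref{tab:summary}
(Theorems~\ref{th:main} and~\ref{th:higher}). In particular, for
$\sqrt d\ll n\ll d$, IVR avoids the corners exactly when $\ell^2<d/\rho_1$.
When it does, it acts as a local method that estimates the gradient of $f$ at
the center of the cube. Third, we bound the radius of IVR points when they are
mixed with arbitrary other evaluations, as they are inside a BO method
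(Theorem~\ref{th:mixed}).

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Budget & Limit of $\|x_i\|^2/\ell^2$ & Conditions\\
\midrule
$1\ll n\ll\sqrt d$ & $0$ & all $\tau$, all $\theta$\\
$\sqrt d\ll n\ll d$ & $\min\{\theta,\rho_1\}$ & all $\tau$, all $\theta$\\
$\sqrt d\ll n\le(1-\rho_1/\theta)d$ & $\rho_1$ & all $\tau$, $\theta>\rho_1$\\
$d^{j-1/2}\ll n\ll d^j$, $j\ge2$ & $\min\{\theta,\rho_j\}$
 & $\tau\le\tau_j$ or $\theta\le\rho_1$\\
\bottomrule
\end{tabular}
\caption{Location of all but $o(n)$ points of an IVR design. Here
$\theta=d/\ell^2$ is the value of $\|x\|^2/\ell^2$ at a corner. The constants
$\rho_1<\rho_2<\cdots$ depend only on $\tau$, and $\tau_j>0$ only on $j$.}
\label{tab:summary}
\end{table}

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:ineq} proves two
inequalities valid for all designs, and Section~\ref{sec:analysis} analyzes the
rule~\eqref{eq:rule}. Section~\ref{sec:mixed} treats mixed designs.
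Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Preliminaries: IVR and the Gaussian kernel}\label{sec:prelim}

We first define the designs under study and then decompose the kernel by
polynomial degree.

\subsection{IVR}

The prior covariance is $k(x,y)=\exp(-\|x-y\|^2/(2\ell^2))$, and observations
carry independent Gaussian noise of variance $\tau^2$. Let $k_i$ be the
posterior covariance given observations at $x_1,\dots,x_i$, and let
$\sigma_i^2(x)=k_i(x,x)$. With $\pi$ the uniform probability measure on
$\Omega$, one has
\[
\IVR_i(x)=\frac{1}{\tau^2+\sigma_i^2(x)}\int_\Omega k_i(x,y)^2\,d\pi(y).
\]
None of these quantities depends on the observed values, so all our statements
are deterministic. The following assumption is in force throughout.

\begin{assumption}\label{ass:scale}
The constants $\tau>0$ and $\theta>0$ are fixed, and $\ell^2=d/\theta$.
\end{assumption}

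For each $d$, we consider a design $x_1,\dots,x_n\in\Omega$ with $n=n(d)$, and
we let $d\to\infty$. We write $a\ll b$ for $a/b\to0$. Implicit constants may
depend on fixed parameters, but not on $d$, on the design or on the step. Set
\[
r(x)=\|x\|^2/\ell^2\in[0,\theta],\qquad r_i=r(x_i).
\]

\begin{definition}\label{def:design}
Fix a sequence $\epsilon_d\to0$. The index $i$ is an \emph{IVR step} if
\[
\IVR_{i-1}(x_i)\ge(1-\epsilon_d)\max_\Omega\IVR_{i-1}.
\]
The design is an \emph{IVR design} if all but $o(n)$ indices are IVR steps. It
\emph{concentrates at} $\rho$ if $n^{-1}\sum_{i=1}^n|r_i-\rho|\to0$.
\end{definition}

This definition allows an arbitrary initial design of size $o(n)$ and inexact
maximization. The squared distance from $x$ to the nearest corner is at most
$d-\|x\|^2=d(1-r(x)/\theta)$. Concentration at $\theta$ thus means that all but
$o(n)$ points are within $o(\sqrt d)$ of a corner. Uniform random points
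concentrate at $\theta/3$. The predictive variance is easy to analyze and
provides another point of comparison.

\begin{proposition}\label{prop:variance}
For $i\ge1$, every maximizer of $\sigma_i^2$ over $\Omega$ has at least $d-i$
coordinates equal to $\pm1$.
\end{proposition}

\begin{proof}
One has $\sigma_i^2(x)=1-e^{-r(x)}h(x^\top x_1,\dots,x^\top x_i)$ for a
positive function $h$. If more than $i$ coordinates of $x$ lie in $(-1,1)$,
some $y\ne0$ supported on them is orthogonal to $x_1,\dots,x_i$. For small
$t>0$, both points $x\pm ty$ belong to $\Omega$. One of them has a larger norm
than $x$, and hence a larger variance.
\end{proof}

\subsection{The Gaussian kernel}

Let $\HH$ be the space of square-summable real sequences indexed by
$\beta\in\mathbb N^d$. For $z=x/\ell$, define
\[
\phi(x)=\Big(e^{-\|z\|^2/2}\,z^\beta/\sqrt{\beta!}\Big)_{\beta\in\mathbb N^d},
\qquad\text{so that}\qquad k(x,y)=\ip{\phi(x)}{\phi(y)}.
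\]
Let $P_m$ be the projection on the indices with $|\beta|=m$. Then
\begin{equation}\label{eq:degree}
\ip{\phi(x)}{P_m\phi(y)}
=e^{-(r(x)+r(y))/2}\,\frac{(x^\top y/\ell^2)^m}{m!}.
\end{equation}
In particular $\|P_m\phi(x)\|^2=p_m(r(x))$, where $p_m(r)=e^{-r}r^m/m!$.

Let $\Phi_i:\mathbb R^i\to\HH$ have columns $\phi(x_1),\dots,\phi(x_i)$, and
let $K_i=\Phi_i^*\Phi_i$. The posterior covariance is
$k_i(x,y)=\ip{\phi(x)}{C_i\phi(y)}$, where
\begin{equation}\label{eq:C}
C_i=(I+\tau^{-2}\Phi_i\Phi_i^*)^{-1}
=I-\Phi_i(K_i+\tau^2I)^{-1}\Phi_i^*,\qquad 0\preceq C_i\preceq I .
\end{equation}
By the Cauchy--Schwarz inequality, every unit vector $e\in\HH$ satisfies
\begin{equation}\label{eq:cs}
\ip{e}{C_ie}\ge\ip{e}{C_i^{-1}e}^{-1}
=\Big(1+\tau^{-2}\sum_{l\le i}\ip{e}{\phi(x_l)}^2\Big)^{-1}.
\end{equation}
Define
\[
u_i(x)=\frac{C_i\phi(x)}{\sqrt{\tau^2+\sigma_i^2(x)}},\qquad
v_i=u_{i-1}(x_i),\qquad
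\|u\|_\pi^2=\int_\Omega\ip{u}{\phi(y)}^2d\pi(y).
\]
The Sherman--Morrison formula and $C_i^2\preceq C_i$ give
\begin{equation}\label{eq:update}
C_i=C_{i-1}-v_iv_i^*,\qquad
\IVR_i(x)=\|u_i(x)\|_\pi^2,\qquad
\|u_i(x)\|^2\le\frac{\sigma_i^2(x)}{\tau^2+\sigma_i^2(x)}\le1 .
\end{equation}
If the centered process is expanded along the coordinates of $\phi$, then $C_i$
is the posterior covariance of its coefficients. The $i$-th observation removes
$\|P_jv_i\|^2$ from the total variance of the coefficients of degree $j$. We
call this quantity its \emph{gain in degree $j$}. The coefficient of degree
zero is $f(0)$, and those of degree one form the vector $\ell\,\nabla f(0)$.

Suppose that the degrees below $j\ge1$ are known. One observation with $r(x)=r$
then contains a signal of variance $p_j(r)$, masked by the noise and by the
higher degrees. Its signal-to-noise ratio and its gain are
\[
s_j(r)=\frac{p_j(r)}{\tau^2+q_j(r)},\qquad
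g_j(r)=\frac{s_j(r)}{1+s_j(r)},\qquad\text{where}\quad q_j=\sum_{m>j}p_m .
\]

\begin{lemma}\label{lm:snr}
For $j\ge1$, the equation $s_j(r)=j/r-1$ has a unique positive solution
$\rho_j$, and $\rho_j<j$. The function $s_j$ is strictly increasing on
$[0,\rho_j]$ and strictly decreasing on $[\rho_j,\infty)$, and
$s_j(r)\le j/r-1$ on $(0,\rho_j]$. Moreover, $\rho_j<\rho_{j+1}$ and
\begin{equation}\label{eq:rho1}
(1+\tau^2)(1-\rho_1)e^{\rho_1}=1 .
\end{equation}
\end{lemma}

\begin{proof}
Since $q_j'=p_j$, one has $(\log s_j)'=h_j$ with $h_j(r)=j/r-1-s_j(r)$. This
function is positive near $0$ and negative at $j$. At any of its zeros, its
derivative is $-j/r^2<0$. It therefore has a single zero, and the first claims
follow. At $r=\rho_j$,
\[
s_{j+1}(r)=\Big(\frac{j+1}{r\,s_j(r)}-1\Big)^{-1}
=\frac{j-r}{1+r}<\frac{j+1}{r}-1 .
\]
Hence $h_{j+1}(\rho_j)>0$ and $\rho_{j+1}>\rho_j$. Finally, substituting
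$q_1(r)=1-(1+r)e^{-r}$ in $s_1(r)=1/r-1$ gives~\eqref{eq:rho1}.
\end{proof}

Equivalently, $\rho_1=1+W\big(-1/(e(1+\tau^2))\big)$, with $W$ the principal
branch of the Lambert function.

\section{Two inequalities for arbitrary designs}\label{sec:ineq}

Variance reduction is not subadditive. An observation can reveal the
higher-degree terms that mask the other observations, and so increase their
gains. We show that such cooperation cannot raise the average gain above the
best gain of a single observation. We then show that points far from the center
contribute little to the low degrees.

\subsection{A trace inequality}

We write $\circ$ for the entrywise product, which preserves positive
semidefiniteness. A correlation matrix is a positive semidefinite matrix with
unit diagonal. Two classical results are needed.

\begin{lemma}\label{lm:classical}
Let $X$ and $Y$ be positive semidefinite $n\times n$ matrices, with eigenvalues
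$\lambda_i(X)$ and $\lambda_i(Y)$.
\begin{enumerate}
\item[(1)] (Oppenheim, see~\cite[Section~7.8]{horn}.) If $Y$ is a correlation
matrix, then $\det(X\circ Y)\ge\det X$.
\item[(2)] (Fiedler~\cite{fiedler}.) There is a permutation $\varsigma$ such
that $\det(X+Y)\ge\prod_i\big(\lambda_i(X)+\lambda_{\varsigma(i)}(Y)\big)$.
\end{enumerate}
\end{lemma}

For $\eta\in(0,1)$, set
\[
\omega(\eta)=\frac{2\log(1/\eta)}{1-\eta}
=\int_0^1\frac{2\,dt}{\eta+(1-\eta)t}.
\]
This function is continuous and decreasing. Since the integrand is convex in
$t$,
\begin{equation}\label{eq:omega}
3-\eta\le\frac{4}{1+\eta}\le\omega(\eta)\le1+\frac1\eta .
\end{equation}

\begin{lemma}\label{lm:scalar}
Let $S>0$, $g=S/(1+S)$ and $\eta\in(0,1)$ with $\omega(\eta)\le2+S$. Then, for
all $y\ge0$ and $b>0$,
\[
(1-\eta)\,\frac{y-1}{gy+1-g}\le
\log\Big((1-\eta)y+\frac\eta b\Big)+\eta(b-1).
\]
\end{lemma}

\begin{proof}
For fixed $y$, the right-hand side is smallest at the positive root $b=b(y)$ of
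$(1-\eta)yb^2+\eta b=1$. This root decreases from $1/\eta$ to $0$ as $y$
increases, and $b(1)=1$. Let $\Delta(y)$ be the right-hand side minus the
left-hand side at $b=b(y)$. Then
\[
\Delta(1)=0,\qquad \Delta(0)=(1-\eta)\big(2+S-\omega(\eta)\big)\ge0 .
\]
Since $(1-\eta)y+\eta/b=b^{-2}$ and the derivative in $b$ vanishes,
\[
\Delta'(y)=(1-\eta)\big(b^2-(gy+1-g)^{-2}\big).
\]
The equation for $b$ also gives
\[
(1-\eta)\,b\,\big[b(gy+1-g)-1\big]=(1-g)(1-b)\big(S-(1-\eta)b\big).
\]
Hence $\Delta'(y)$ has the sign of $(1-b)(S-(1-\eta)b)$. By~\eqref{eq:omega},
$S\ge1-\eta$. For $y\ge1$, one has $b\le1$, so $\Delta'\ge0$ and $\Delta\ge0$.
On $[0,1]$, $\Delta$ increases as long as $b>S/(1-\eta)$ and decreases
afterwards. It is therefore at least $\min\{\Delta(0),\Delta(1)\}=0$.
\end{proof}

The next theorem is the main tool of the paper. Its last term is what locates
the points of a nearly optimal design.

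\begin{theorem}\label{th:trace}
Let $G$ and $H$ be positive semidefinite $n\times n$ matrices, and let
$N=\tau^2I+G\circ H$. Let $S>0$ and $\eta_0\in(0,1)$ satisfy
$\omega(\eta_0)<2+S$, and assume that
\[
G_{ii}\le S\,N_{ii}\quad\text{and}\quad\eta_0\,G_{ii}\le\tau^2S
\qquad\text{for all } i .
\]
Then there is $c>0$, depending only on $S$ and $\eta_0$, such that
\begin{equation}\label{eq:trace}
\tr\big(G(G+N)^{-1}\big)\le
\frac{nS}{1+S}-c\sum_{i=1}^n\Big(1-\frac{G_{ii}}{S\,N_{ii}}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Choose $0<\eta<\eta_1<\eta_0$ with $\omega(\eta)\le2+S$, and set
\[
g=\frac S{1+S},\qquad\zeta=1-\frac{\eta_1}{\eta_0},\qquad
\kappa=\frac{\eta_1-\eta}{1-\eta},\qquad c=g(1-g)\kappa\zeta .
\]
If $G_{ii}=0$, the $i$-th rows of $G$ and $G\circ H$ vanish. The index $i$ then
contributes nothing to the left-hand side of~\eqref{eq:trace} and $g-c\ge0$ to
the right-hand side. We may thus assume that $G_{ii}>0$ for all $i$. Let
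$\Gamma$ be the correlation matrix with entries $G_{il}/\sqrt{G_{ii}G_{ll}}$.

\medskip\noindent\emph{Step 1 (rescaling).}
Let $\xi_i=G_{ii}/(SN_{ii})\in(0,1]$ and $t_i=1-\zeta(1-\xi_i)$. Then
$\xi_i\le t_i\le1$ and $\eta_0t_i\ge\eta_1$. Set
\[
T=\diag(t_i),\quad L=\diag\big(\sqrt{St_i/G_{ii}}\big),\quad
\widehat G=T^{1/2}\Gamma T^{1/2},\quad\widehat N=LNL .
\]
One has $LGL=S\widehat G$ and $\widehat N=\eta_1I+\Gamma\circ H'$, where
\[
H'=S\,T^{1/2}HT^{1/2}+\diag\big(\tau^2St_i/G_{ii}-\eta_1\big).
\]
The matrix $H'$ is positive semidefinite, because
$\tau^2St_i/G_{ii}\ge\eta_0t_i\ge\eta_1$. Since
$\widehat N_{ii}=t_i/\xi_i\ge1$, its diagonal entries are at least $1-\eta_1$.
Hence $H'=(1-\eta_1)E\widetilde HE$, with $\widetilde H$ a correlation matrix
and $E\succeq I$ diagonal.

\medskip\noindent\emph{Step 2 (lowering the noise).}
Let $Y=\Gamma\circ\widetilde H$, so that $\widehat N=\eta_1I+(1-\eta_1)EYE$.
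The matrix $EYE$ has the same eigenvalues as $Y^{1/2}E^2Y^{1/2}\succeq Y$. The
ordered eigenvalues of $\widehat N$ therefore dominate those of
\[
\eta_1I+(1-\eta_1)Y=\big(\eta_1I+(1-\eta_1)\Gamma\big)\circ\widetilde H .
\]
Let $N_0$ have the eigenvectors of $\widehat N$ and these smaller eigenvalues,
in the same order. Then $0\prec N_0\preceq\widehat N$ and $\tr N_0=n$.
Moreover,
\begin{align}
\log\det N_0&\ge\log\det\big(\eta_1I+(1-\eta_1)\Gamma\big)\notag\\
&\ge(1-\kappa)\log\det\big(\eta I+(1-\eta)\Gamma\big)
\ge(1-\kappa)\log\det\big(\eta I+(1-\eta)\widehat G\big).\label{eq:det}
\end{align}
The first inequality is Lemma~\ref{lm:classical}(1). The second follows from
the concavity of $\log\det$, since
$\eta_1I+(1-\eta_1)\Gamma=(1-\kappa)(\eta I+(1-\eta)\Gamma)+\kappa I$. The
third holds because $\widehat G$ has the same eigenvalues as
$\Gamma^{1/2}T\Gamma^{1/2}\preceq\Gamma$.

\medskip\noindent\emph{Step 3 (from determinants to the trace).}
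Let $y_1,\dots,y_n$ be the eigenvalues of $Z=N_0^{-1/2}\widehat GN_0^{-1/2}$,
and let $b_1,\dots,b_n$ be those of $N_0$. Since $N_0\preceq\widehat N$,
\begin{align}
\tr\big(G(G+N)^{-1}\big)
&=\tr\big(S\widehat G(S\widehat G+\widehat N)^{-1}\big)\notag\\
&\le\sum_i\frac{Sy_i}{1+Sy_i}
=ng+g(1-g)\sum_i\frac{y_i-1}{gy_i+1-g}.\label{eq:eig}
\end{align}
Apply Lemma~\ref{lm:classical}(2) to $(1-\eta)Z$ and $\eta N_0^{-1}$, and then
Lemma~\ref{lm:scalar} to the resulting pairs $(y_i,b_{\varsigma(i)})$. As
$\sum_i(b_i-1)=0$, one gets
\begin{align*}
(1-\eta)\sum_i\frac{y_i-1}{gy_i+1-g}
&\le\log\det\big((1-\eta)Z+\eta N_0^{-1}\big)\\
&=\log\det\big(\eta I+(1-\eta)\widehat G\big)-\log\det N_0\\
&\le\kappa\log\det\big(\eta I+(1-\eta)\widehat G\big)
\le\kappa(1-\eta)\sum_i(t_i-1).
\end{align*}
The last line uses~\eqref{eq:det} and $\log\det X\le\tr(X-I)$. Substituting
this bound in~\eqref{eq:eig}, with $t_i-1=-\zeta(1-\xi_i)$,
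gives~\eqref{eq:trace}.
\end{proof}

Some restriction on $\eta_0$ is necessary. Take $\tau=1$, $w=(1,-1)^\top$,
$G=ww^\top$, $H=2ww^\top$ and $S=1/3$. The trace is then $2/3$, whereas
$nS/(1+S)=1/2$.

\subsection{The total gain in one degree}

Fix $j\ge1$ and set
\[
r_*=\min\{\theta,\rho_j\},\qquad S=s_j(r_*),\qquad
\bar p=\max_{[0,\theta]}p_j,\qquad\eta_0=\tau^2S/\bar p .
\]
By Lemma~\ref{lm:snr}, $r_*$ is the unique maximizer of $s_j$ on $[0,\theta]$.
One has $\eta_0<1$, since $\tau^2S<p_j(r_*)$. The hypothesis of
Theorem~\ref{th:trace} becomes an explicit condition on $(j,\tau,\theta)$:
\begin{equation}\label{eq:cond}
\omega(\eta_0)<2+S .
\end{equation}

\begin{lemma}\label{lm:cond}
Condition~\eqref{eq:cond} holds in each of the following cases:
\begin{enumerate}
\item[(1)] $\theta<1$ and $\theta\le\rho_j$, and in particular whenever
$\theta\le\rho_1$;
\item[(2)] $j=1$;
\item[(3)] $\tau\le\tau_j$, where $\tau_j>0$ depends only on $j$.
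\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:omega}, a sufficient condition for~\eqref{eq:cond} is
$\eta_0(1+S)>1$.

(1) Write $p=p_j(\theta)$ and $q=q_j(\theta)$. Here $r_*=\theta$, $\bar p=p$
and $\eta_0=\tau^2/(\tau^2+q)$, so the sufficient condition reads
$\tau^2(p-q)>q^2$. Comparison with a geometric series gives
$p\ge q(j+1-\theta)/\theta$. Lemma~\ref{lm:snr} gives
$\tau^2+q\ge p\theta/(j-\theta)$, and hence $\tau^2\ge q/(j-\theta)$.
Therefore
\[
\frac{\tau^2(p-q)}{q^2}\ge\frac{j+1-2\theta}{\theta(j-\theta)}
=1+\frac{(1-\theta)(j+1-\theta)}{\theta(j-\theta)}>1 .
\]

(2) By (1), we may assume $\theta>\rho_1$. Then $S=1/\rho_1-1$,
and~\eqref{eq:rho1} gives
\[
\tau^2S(1+S)=\frac{e^{-\rho_1}-1+\rho_1}{\rho_1^2}
=\int_0^1(1-t)e^{-\rho_1t}\,dt>\int_0^1(1-t)e^{-t}\,dt=\frac1e\ge\bar p .
\]

(3) Let $\tau\le1$ and $r=\tau^{2/(j+1)}$. Since $q_j(r)\le r^{j+1}=\tau^2$,
\[
s_j(\rho_j)\ge s_j(r)\ge\frac{\tau^{-2/(j+1)}}{2e\,j!}.
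\]
For small $\tau$, it follows that $\rho_j=j/(1+s_j(\rho_j))<1$, so (1) covers
the case $\theta\le\rho_j$. If $\theta>\rho_j$, then $S=s_j(\rho_j)\ge1$ and
$\eta_0\ge\tau^2$. Thus $\omega(\eta_0)\le\omega(\tau^2)$, which grows only
logarithmically as $\tau\to0$. Hence~\eqref{eq:cond} holds for all small
$\tau$, uniformly in $\theta$.
\end{proof}

\begin{corollary}\label{cor:total}
Let~\eqref{eq:cond} hold. Then there is $c=c(j,\tau,\theta)>0$ such that every
design in $\Omega$ satisfies
\[
\sum_{i=1}^n\|P_jv_i\|^2\le n\,g_j(r_*)
-c\sum_{i=1}^n\Big(1-\frac{s_j(r_i)}{s_j(r_*)}\Big).
\]
\end{corollary}

\begin{proof}
Let $G_m=\Phi_n^*P_m\Phi_n\succeq0$, so that $K_n=\sum_{m\ge0}G_m$.
By~\eqref{eq:degree}, $\sum_{m>j}G_m=G_j\circ H$, where
\[
H_{il}=\sum_{m\ge1}\frac{j!}{(j+m)!}\big(x_i^\top x_l/\ell^2\big)^m
\]
defines a positive semidefinite matrix. Let $N=\tau^2I+G_j\circ H$. Then
$K_n+\tau^2I\succeq G_j+N$, and \eqref{eq:C} and~\eqref{eq:update} give
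\[
\sum_i\|P_jv_i\|^2=\tr\big(P_j(I-C_n)\big)
=\tr\big(G_j(K_n+\tau^2I)^{-1}\big)\le\tr\big(G_j(G_j+N)^{-1}\big).
\]
Since $(G_j)_{ii}=p_j(r_i)\le\bar p$ and $(G_j)_{ii}/N_{ii}=s_j(r_i)\le S$,
Theorem~\ref{th:trace} applies.
\end{proof}

\subsection{The gain of distant points}

The second inequality is less precise, but it requires no condition on the
parameters. It also controls the gains in the order in which the points were
evaluated.

\begin{lemma}\label{lm:local}
For every $j\ge1$ and every design,
\[
\sum_{i=1}^n\big(\sqrt{r_i}-\sqrt j\big)^2\,\|P_jv_i\|^2\le\frac{6n}{\tau^2}.
\]
\end{lemma}

\begin{proof}
The operator $X=\sum_m\sqrt m\,P_m$ is defined and symmetric on the span of the
vectors $\phi(x)$. For $r=r(x)>0$,
\[
\|(X-\sqrt r)\phi(x)\|^2=\sum_mp_m(r)(\sqrt m-\sqrt r)^2
\le\sum_mp_m(r)\frac{(m-r)^2}{r}=1,
\]
and the left-hand side vanishes for $r=0$. Define
$\Psi:\mathbb R^n\to\HH\oplus\mathbb R^n$ by $\Psi a=(\Phi_na,\tau a)$. Let
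$D=\diag(\sqrt{r_i})$ and $\widetilde X=X\oplus D$. In the Frobenius norm, the
previous bound gives $\|\widetilde X\Psi-\Psi D\|_F\le\sqrt n$.

The Gram--Schmidt process yields $\Psi=VU$, where $V^*V=I$ and $U$ is upper
triangular. Since $U^\top U=K_n+\tau^2I$, one has $\|U^{-1}\|\le1/\tau$.
By~\eqref{eq:C}, the $i$-th Gram--Schmidt residual has $\HH$-component
$C_{i-1}\phi(x_i)$ and squared norm $\tau^2+\sigma_{i-1}^2(x_i)$. The $i$-th
column of $V$ therefore has $\HH$-component $v_i$.

The matrix $T=UDU^{-1}$ is upper triangular with diagonal $D$, and
\[
\widetilde XV=VT+E,\qquad\|E\|_F\le\sqrt n/\tau .
\]
Since $V^*\widetilde XV=T+V^*E$ is symmetric,
$\sqrt2\,\|T-D\|_F=\|T-T^\top\|_F\le2\|E\|_F$. Hence
\[
\|\widetilde XV-VD\|_F^2\le(1+\sqrt2)^2\|E\|_F^2\le6n/\tau^2 .
\]
The projection of the $i$-th column of $\widetilde XV-VD$ on the range of $P_j$
is $(\sqrt j-\sqrt{r_i})P_jv_i$, which proves the claim.
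\end{proof}

\section{Asymptotic analysis of IVR designs}\label{sec:analysis}

We now show that IVR steps first exhaust the degrees below $j$ and then collect
a large gain in degree $j$. Comparing this gain with Corollary~\ref{cor:total}
will determine the radius of the points.

\subsection{Reduction to one degree}

For $A\subseteq\{1,\dots,d\}$, let $e_A\in\HH$ be the basis vector indexed by
the indicator of $A$. Let $Q$ be the projection on the span of these vectors,
and let $Q^\perp=I-Q$.

\begin{lemma}\label{lm:product}
Let $\nu$ be the $d$-fold product of a fixed symmetric probability measure on
$[-1,1]$ with second moment $\mu>0$. Let
$\chi_A(x)=\mu^{-|A|/2}\prod_{a\in A}x^{(a)}$, where $x^{(a)}$ is the $a$-th
coordinate of $x$, so that the $\chi_A$ are orthonormal in $L^2(\nu)$.
\begin{enumerate}
\item[(1)] For all $x\in\Omega$, $\|Q^\perp\phi(x)\|^2\le\theta^2/(2d)$.
\item[(2)] The functions $\ip{e_A}{\phi(\cdot)}$ are orthogonal in $L^2(\nu)$.
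Their squared norms $\lambda_{|A|}(\nu)$ depend only on $|A|$ and satisfy
$\lambda_{m+1}(\nu)\le(\theta/d)\lambda_m(\nu)$. For fixed $m$,
\[
\lambda_m(\nu)=e^{-\mu\theta}(\mu\theta/d)^m\,\big(1+O(1/d)\big).
\]
\item[(3)] For fixed $j$ and $|A|\le j$, one has
\[
w_A(\nu):=\int\phi\,\chi_A\,d\nu=\sqrt{\lambda_{|A|}(\nu)}\;(e_A+h_A),
\]
where the vectors $h_A$ are mutually orthogonal and $\|h_A\|=O(d^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z_a=x^{(a)}/\ell$, so that $z_a^2\le\theta/d$ and
$\mathbb E z_a^2=\mu\theta/d$ under $\nu$.

(1) Consider independent Poisson variables with means $z_a^2$. The left-hand
side is the probability that one of them exceeds $1$. This is at most
$\sum_az_a^4/2$.

(2) Orthogonality follows from symmetry. Both estimates follow from
\[
\lambda_m(\nu)=\big(\mathbb Ee^{-z_1^2}\big)^{d-m}
\big(\mathbb Ez_1^2e^{-z_1^2}\big)^m .
\]

(3) The vector $w_A(\nu)$ is a tensor product of $d$ sequences. For
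$a\notin A$, the factor is supported on even indices. Its entry of index $0$ is
$1-\mu\theta/(2d)+O(d^{-2})$, and the rest has norm $O(1/d)$. For $a\in A$, the
factor is supported on odd indices. Its entry of index $1$ is
$\sqrt{\mu\theta/d}\,(1+O(1/d))$, and the rest has norm $O(d^{-3/2})$. Hence
\[
\ip{e_A}{w_A(\nu)}=\sqrt{\lambda_{|A|}(\nu)}\,\big(1+O(1/d)\big),\qquad
\frac{\|w_A(\nu)\|^2}{\ip{e_A}{w_A(\nu)}^2}=\big(1+O(d^{-2})\big)^d .
\]
This gives $\|h_A\|^2=O(1/d)$. The vector $h_A$ is supported on the
multi-indices whose odd entries are exactly those in $A$, and these supports
are disjoint.
\end{proof}

Fix $j\ge1$, assume $d\ge\theta$, and write $\Lambda_m=\lambda_m(\pi)$. The
variance left in the lower degrees and in the range of $Q^\perp$ is measured by
\[
R_i=\sum_{|A|<j}\Lambda_{|A|}\ip{e_A}{C_ie_A}
+\int\ip{Q^\perp\phi}{C_iQ^\perp\phi}\,d\pi .
\]
The last term is $O(1/d)$ by Lemma~\ref{lm:product}(1). By~\eqref{eq:update},
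\[
\delta_i:=R_{i-1}-R_i=\sum_{|A|<j}\Lambda_{|A|}\ip{v_i}{e_A}^2
+\int\ip{v_i}{Q^\perp\phi}^2d\pi\ge0 .
\]
Split $\phi$ into its components along the $e_A$ with $|A|\ge j$, along those
with $|A|<j$, and in the range of $Q^\perp$. The triangle inequality in
$L^2(\pi)$, Lemma~\ref{lm:product}(2) and $\|v_i\|\le1$ give
\begin{equation}\label{eq:upper}
\|v_i\|_\pi\le\sqrt{\Lambda_j}\,\big(\|P_jv_i\|^2+\theta/d\big)^{1/2}
+\sqrt{2\delta_i}.
\end{equation}

\begin{lemma}\label{lm:burn}
There is a constant $B$ such that, in any design, only $O(d^{j-1/2})$ IVR steps
$i$ satisfy $R_{i-1}>Bd^{-1/2}$.
\end{lemma}

\begin{proof}
Write $w_A=w_A(\pi)$. Average $\IVR_i$ with respect to $\pi$, and apply
Bessel's inequality to the functions $\chi_A(x)\chi_A(y)$. This gives
\[
(1+\tau^2)\max_\Omega\IVR_i\ge\iint k_i^2\,d\pi\,d\pi
\ge\sum_{|A|<j}\ip{w_A}{C_iw_A}^2 .
\]
Since $0\preceq C_i\preceq I$,
\[
\ip{w_A}{C_iw_A}\ge\Lambda_{|A|}\big(\tfrac12\ip{e_A}{C_ie_A}-\|h_A\|^2\big).
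\]
As $\sum_A\Lambda_{|A|}\le1$, the sum of these terms over $|A|<j$ is at least
$R_i/2-O(1/d)$. There are at most $jd^{j-1}$ such sets. By the Cauchy--Schwarz
inequality, there is $c_1>0$ such that, for large $d$, every IVR step $i$ with
$R_{i-1}\ge d^{-1/2}$ satisfies
\[
c_1R_{i-1}^2\,d^{1-j}\le\|v_i\|_\pi^2\le4\Lambda_j+4\delta_i .
\]
The second inequality comes from~\eqref{eq:upper}. Since $\Lambda_j=O(d^{-j})$,
we can choose $B\ge1$ with $c_1B^2d^{-j}\ge8\Lambda_j$. An IVR step with
$R_{i-1}>Bd^{-1/2}$ then satisfies
\[
\frac1{R_i}-\frac1{R_{i-1}}\ge\frac{\delta_i}{R_{i-1}^2}
\ge\frac{c_1}{8}\,d^{1-j}.
\]
The sequence $1/R_i$ is nondecreasing, and it is below $\sqrt d/B$ before each
such step. There are thus at most $1+8d^{j-1/2}/(c_1B)$ of them.
\end{proof}

The next lemma shows that a good candidate is always available once $R_i$ is
small.

\begin{lemma}\label{lm:available}
Fix $r\in(0,\theta]$ and consider either of the following cases:
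\begin{enumerate}
\item[(a)] $n\le(\alpha+o(1))d^j$ for some $\alpha\ge0$, and
$\gamma=g_j(r)\,(1+\alpha\,j!\,\bar p/\tau^2)^{-2}$;
\item[(b)] $j=1$, $n\le(1-r/\theta)d$, and $\gamma=g_1(r)$.
\end{enumerate}
Then $\max_\Omega\IVR_i\ge\Lambda_j(\gamma-o(1))$, uniformly over all $i\le n$
with $R_i\le Bd^{-1/2}$.
\end{lemma}

\begin{proof}
(a) Let $\nu$ be uniform on $\{-\sqrt{r/\theta},\sqrt{r/\theta}\}^d$. Its
support lies in $\Omega$ and consists of points with $r(x)=r$. By the
definition of $\IVR_i$,
\begin{equation}\label{eq:ratio}
\max_\Omega\IVR_i\ge
\frac{\iint k_i(x,y)^2\,d\nu(x)\,d\pi(y)}{\tau^2+\int\sigma_i^2\,d\nu}.
\end{equation}
Lemma~\ref{lm:product}(1)--(2) gives
\[
\int\sigma_i^2\,d\nu=\sum_A\lambda_{|A|}(\nu)\ip{e_A}{C_ie_A}+O(d^{-1/2}).
\]
The sets with $|A|<j$ contribute $O(R_i)$, because
$\lambda_m(\nu)=O(\Lambda_m)$ for $m<j$. The others contribute at most
$\sum_{m\ge j}\int\|P_m\phi\|^2d\nu=p_j(r)+q_j(r)$. The denominator
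in~\eqref{eq:ratio} is thus at most $\tau^2+p_j(r)+q_j(r)+o(1)$.

By Bessel's inequality in $L^2(\nu\otimes\pi)$ and Lemma~\ref{lm:product}(3),
the numerator is at least
\[
\sum_{|A|=j}\ip{w_A(\nu)}{C_iw_A(\pi)}^2
\ge\lambda_j(\nu)\Lambda_j\sum_{|A|=j}
\big(\ip{e_A}{C_ie_A}^2-O(d^{-1/2})\big).
\]
Each design point satisfies $\sum_{|A|=j}\ip{e_A}{\phi(x_l)}^2\le\bar p$.
Hence~\eqref{eq:cs} and the convexity of $t\mapsto t^{-2}$ give
\[
\binom dj^{-1}\sum_{|A|=j}\ip{e_A}{C_ie_A}^2
\ge\Big(1+\frac{n\bar p}{\tau^2\binom dj}\Big)^{-2}
\ge\big(1+\alpha\,j!\,\bar p/\tau^2\big)^{-2}-o(1).
\]
Since $\binom dj\lambda_j(\nu)\to p_j(r)$, the claim follows
from~\eqref{eq:ratio}.

(b) The polytope $\Omega\cap\{x_1,\dots,x_i\}^\perp$ contains $0$. Each of its
vertices has at least $d-i$ coordinates equal to $\pm1$, and
$d-i\ge r\ell^2$. The polytope therefore contains a point $x$ with $r(x)=r$.
By~\eqref{eq:degree}, for $m\ge1$, the vector $P_m\phi(x)$ is orthogonal to
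$\phi(x_1),\dots,\phi(x_i)$, so it is fixed by $C_i$. Consequently,
\[
\sigma_i^2(x)=1-e^{-r}+e^{-r}\ip{e_\emptyset}{C_ie_\emptyset}
=p_1(r)+q_1(r)+O(R_i)
\]
and $\ip{P_1\phi(x)}{C_i\phi(x)}=p_1(r)$. The latter identity implies
$\|P_1C_i\phi(x)\|^2\ge p_1(r)$. The vector $u=u_i(x)$ thus satisfies
$\|P_1u\|^2\ge g_1(r)-o(1)$. Finally, Bessel's inequality and the orthogonality
of the $h_A$ give
\[
\|u\|_\pi\ge\Big(\sum_{|A|=1}\ip{u}{w_A(\pi)}^2\Big)^{1/2}
\ge\sqrt{\Lambda_1}\,\big(\|P_1u\|-O(d^{-1/2})\big).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:gain}
Consider either case of Lemma~\ref{lm:available}, and fix $\varepsilon>0$. In
any design, all but $O(d^{j-1/2})$ IVR steps $i$ satisfy
\[
R_{i-1}\le Bd^{-1/2}\qquad\text{and}\qquad
\|P_jv_i\|^2\ge\gamma-\varepsilon .
\]
\end{proposition}

\begin{proof}
Discard the steps counted in Lemma~\ref{lm:burn}. Since $R_i$ is nonincreasing
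and nonnegative, the sum of $\delta_i$ over the remaining IVR steps is at most
$Bd^{-1/2}$. Given $\varepsilon'>0$, at most
$2Bd^{-1/2}/(\varepsilon'^2\Lambda_j)=O(d^{j-1/2})$ of them therefore have
$2\delta_i>\varepsilon'^2\Lambda_j$. For the others,
Lemma~\ref{lm:available} and~\eqref{eq:upper} give
\[
\sqrt\gamma-o(1)\le\big(\|P_jv_i\|^2+\theta/d\big)^{1/2}+\varepsilon' .
\]
It remains to choose $\varepsilon'$ small enough.
\end{proof}

\subsection{The location of the points}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\tau>0$ and $\theta>0$ be arbitrary, let $\rho_1\in(0,1)$
solve~\eqref{eq:rho1}, and consider an IVR design of size $n$.
\begin{enumerate}
\item[(1)] \emph{(Center.)} If $1\ll n\ll\sqrt d$, the design concentrates at
$0$.
\item[(2)] \emph{(Corners.)} If $\theta\le\rho_1$ and $\sqrt d\ll n\ll d$, the
design concentrates at $\theta$.
\item[(3)] \emph{(Shell.)} If $\theta>\rho_1$ and
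$\sqrt d\ll n\le(1-\rho_1/\theta)d$, the design concentrates at $\rho_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By Lemma~\ref{lm:product}(1)--(2), every $u$ with $\|u\|\le1$ satisfies
\begin{equation}\label{eq:zero}
\|u\|_\pi=\sqrt{\Lambda_0}\,|\ip{u}{e_\emptyset}|+O(d^{-1/2}).
\end{equation}
Let $b_i=\sigma_i^2(0)=\ip{e_\emptyset}{C_ie_\emptyset}$. By~\eqref{eq:cs},
\begin{equation}\label{eq:precision}
\frac1{b_i}\le1+\frac1{\tau^2}\sum_{l\le i}e^{-r_l}.
\end{equation}
In particular, $b_i\ge(1+n/\tau^2)^{-1}\gg d^{-1/2}$ for all $i\le n$. The
candidate $x=0$ has $\ip{u_i(0)}{e_\emptyset}=b_i/\sqrt{\tau^2+b_i}$, which
therefore dominates the error in~\eqref{eq:zero}. If $i+1$ is an IVR step, it
follows that
\[
b_i-b_{i+1}=\ip{v_{i+1}}{e_\emptyset}^2
\ge(1-o(1))\frac{b_i^2}{\tau^2+b_i},
\qquad\text{so}\qquad
\frac1{b_{i+1}}-\frac1{b_i}\ge\frac{1-o(1)}{\tau^2+b_i}.
\]
The other steps do not increase $b_i$, and $b_i\le1$. Hence $b_i=o(1)$ after
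the first $\lceil\sqrt n\rceil$ IVR steps. Summing over the later IVR steps
gives $1/b_n\ge(1-o(1))n/\tau^2$. By~\eqref{eq:precision},
$n^{-1}\sum_ie^{-r_i}\to1$. Since $r_i\in[0,\theta]$, the design concentrates
at $0$.

(2) and (3) Take $j=1$ and $r=r_*=\min\{\theta,\rho_1\}$. Apply
Proposition~\ref{prop:gain}, in case (a) with $\alpha=0$ for (2), and in case
(b) for (3). In both cases $\gamma=g_j(r_*)$. Since $d^{j-1/2}\ll n$ and
$\varepsilon$ is arbitrary,
\begin{equation}\label{eq:attained}
\sum_{i=1}^n\|P_jv_i\|^2\ge n\,g_j(r_*)-o(n).
\end{equation}
Condition~\eqref{eq:cond} holds by Lemma~\ref{lm:cond}(2), so
Corollary~\ref{cor:total} gives
\begin{equation}\label{eq:stable}
\frac1n\sum_{i=1}^n\Big(1-\frac{s_j(r_i)}{s_j(r_*)}\Big)\longrightarrow0 .
\end{equation}
The function $1-s_j/s_j(r_*)$ is continuous and nonnegative on $[0,\theta]$,
and it vanishes only at $r_*$. Thus only $o(n)$ of the $r_i$ lie outside any
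given neighborhood of $r_*$, and the design concentrates at $r_*$.
\end{proof}

For larger budgets, the same mechanism operates in higher degrees.

\begin{theorem}\label{th:higher}
Let $j\ge2$ and assume~\eqref{eq:cond}. This holds for every $\theta$ if
$\tau\le\tau_j$, and for every $\tau$ if $\theta\le\rho_1$. Then every IVR
design with $d^{j-1/2}\ll n\ll d^j$ concentrates at $\min\{\theta,\rho_j\}$.
\end{theorem}

\begin{proof}
The sufficient conditions come from Lemma~\ref{lm:cond}.
Proposition~\ref{prop:gain}, in case (a) with $\alpha=0$ and $r=r_*$,
gives~\eqref{eq:attained}. Corollary~\ref{cor:total} then
gives~\eqref{eq:stable}, and we conclude as in Theorem~\ref{th:main}.
\end{proof}

The critical lengthscale in Theorem~\ref{th:main} is $\sqrt{d/\rho_1}$. It is
about $2.7\sqrt d$ for $\tau=0.1$, where $\rho_1\approx0.135$, and about
$1.14\sqrt d$ for $\tau=1$, where $\rho_1\approx0.768$. Rescaled to $[-1,1]^d$,
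the lengthscale prior of~\cite{hvarfner} has its mode near $0.41\sqrt d$ and
its median near $8.2\sqrt d$. It therefore gives substantial weight to both
sides of the transition. At the mode and for $\tau=0.1$, the coordinates of an
IVR point have a limiting root mean square of about $0.15$, against $0.58$ for
a uniform point.

More generally, Hoeffding's inequality gives
$\pi\{|r(x)/\theta-1/3|\ge t\}\le2e^{-2t^2d}$. Unless $\theta=3\rho_1$, all but
$o(n)$ points of the designs in Theorem~\ref{th:main} thus lie in a radial
region that occupies an exponentially small fraction of the cube.

\section{IVR steps inside a BO method}\label{sec:mixed}

A BO method also evaluates points for exploitation, and these may form most of
the design. Its budget may also exceed the dimension. The next theorem makes no
assumption on the other evaluations, and for $j=1$ it allows any linear budget.
We denote by $\mathcal I$ the set of IVR steps.

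\begin{theorem}\label{th:mixed}
Let $\tau,\theta,\alpha>0$ and $j\ge1$, and consider any design with
$d^{j-1/2}\ll n\le\alpha d^j$.
\begin{enumerate}
\item[(1)] There is a constant $M=M(j,\tau,\alpha)$, independent of $\theta$,
such that
\[
\limsup_{d\to\infty}\ \frac1n\sum_{i\in\mathcal I}\frac{\|x_i\|^2}{d}
\le\frac M\theta .
\]
\item[(2)] If $j=1$, all but $O(\sqrt d)$ IVR steps satisfy
\[
\frac{\|x_i\|^2}{d}\ge1-\theta\Big(1+\frac{1+2\alpha}{\tau^2}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Recall that $\|x_i\|^2/d=r_i/\theta$.

(1) Set $\gamma_0=g_j(1)(1+\alpha j!/\tau^2)^{-2}$ and
$M=2j+24/(\gamma_0\tau^2)$. The claim is trivial for $\theta<1$. For
$\theta\ge1$, apply Proposition~\ref{prop:gain} in case (a) with $r=1$, and
note that $\bar p\le1$. All but $o(n)$ IVR steps have
$\|P_jv_i\|^2\ge\gamma_0/2$. By Lemma~\ref{lm:local}, the sum of
$(\sqrt{r_i}-\sqrt j)^2$ over these steps is at most $12n/(\gamma_0\tau^2)$.
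Since $r_i\le2j+2(\sqrt{r_i}-\sqrt j)^2$, their contribution to
$\sum_{i\in\mathcal I}r_i$ is at most $Mn$. The exceptional steps contribute
$o(n)$, because $r_i\le\theta$.

(2) Apply Proposition~\ref{prop:gain} in case (a) with $r=\theta$. Let
$a=\theta(1+(1+2\alpha)/\tau^2)$. Since $\bar p\le\theta$ and
$g_1(\theta)\ge\theta e^{-\theta}/(\tau^2+\theta)$,
\begin{equation}\label{eq:strict}
\frac{\tau^2\gamma}{\theta}\ge
\frac{e^{-\theta}}{(1+\theta/\tau^2)(1+\alpha\theta/\tau^2)^2}
\ge e^{-a}>1-a .
\end{equation}
At each nonexceptional step, $\sigma_{i-1}^2(0)=O(R_{i-1})=o(1)$. Therefore
\[
\sigma_{i-1}(x_i)=\|C_{i-1}^{1/2}\phi(x_i)\|
\le\sigma_{i-1}(0)+\|(I-P_0)\phi(x_i)\|\le\sqrt{r_i}+o(1).
\]
By~\eqref{eq:update},
$\gamma-\varepsilon\le\|v_i\|^2\le(r_i+o(1))/\tau^2$. The last inequality
in~\eqref{eq:strict} is strict, so the claim follows for $\varepsilon$ small
enough.
\end{proof}

Suppose that IVR steps form a fixed positive fraction of a linear budget. For
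large $\theta$, most of them lie in a small central ball. For small $\theta$,
most of them lie near the corners. No choice of the other evaluations can
prevent either outcome.

\section{Conclusion}\label{sec:conclusion}

Whether IVR avoids the boundary in high dimension depends on the lengthscale,
and the threshold is sharp. For $\sqrt d\ll n\ll d$ and $\ell^2\ge d/\rho_1$,
IVR samples the corners, as the predictive variance does. The reason is
different: IVR goes there because the corners offer the best signal-to-noise
ratio for the linear part of the process. Below the threshold, IVR samples a
sphere whose radius depends only on the lengthscale and the noise. For short
lengthscales, the boundary issue is thus replaced by a bias toward the center.
Benchmarks that compare IVR with the variance should therefore vary the
distance from the optimum to the center.

The results assume a single fixed lengthscale and an exact integral. The
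implementation in~\cite{strego} estimates one lengthscale per coordinate,
replaces $\pi$ by $64$ reference points, and selects its batch from a Pareto
set of which the IVR maximizer is only one end. Our theorems describe the
criterion, and they do not cover these features.

Three questions remain open. The first is whether Theorem~\ref{th:higher} holds
without condition~\eqref{eq:cond}, in which case we only have the bound of
Theorem~\ref{th:mixed}(1). The second is the exact distribution of the radii
for the budgets not covered by Table~\ref{tab:summary}, in particular between
$d^j$ and $d^{j+1/2}$. The third is the extension to Mat\'ern kernels and to
unequal lengthscales.

\end{document}
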